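# A necessary and sufficient condition for the convergence of constrained discounted Markov control processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a sequence of discounted constrained Markov control processes (CCPs) on a Polish state space. The action sets are compact and depend continuously on the state, and the discount factors are bounded away from one. The transition laws, including the limiting one, are only assumed measurable. We fix one continuous stationary policy and require that its occupation measures and advantage functions converge. Under the Slater condition and an approximation hypothesis on the costs, which may be unbounded and discontinuous, the optimal values then converge, and optimal occupation measures are relatively compact with optimal accumulation points. The requirement is also necessary if these conclusions are to hold for all bounded continuous costs. It does not force the transition laws to converge. For a countable discrete state space it reduces to a state-by-state test, and for a fixed finite action set it involves only the uniformly randomized policy.

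**Key words and phrases.** Constrained Markov control processes, discounted cost, occupation measures, advantage functions.

**AMS subject classification.** 90C40, 90C31, 93E20.

## 1 Introduction

This paper determines which approximations of a controlled dynamics preserve the values and solutions of discounted constrained control problems. Alvarez-Mena and Hernández-Lerma [4, Theorem 3.9] proved, for a countable state space and under the Slater condition, that values and solutions converge when the data converge. They require transition probabilities that are continuous in the action and converge uniformly on each action set. We replace their hypotheses on the dynamics by a condition that is sufficient, and that is necessary when the conclusion is required for all bounded continuous costs. The state space may be any Polish space, and no continuity of the transition laws is assumed. We retain the Slater condition and the compactness of the action sets. These sets must vary continuously with the state, which is automatic in [4].

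The condition has two parts. The occupation measure of one reference policy must converge. So must its advantage functions, which record the effect of departing from that policy for one step. The condition is strictly weaker than that of [4] even for countable models (Example 3.11). It also applies to discretizations of models with no continuity (Example 3.12).

The stability of CCPs was studied in [2, 3] for finite models and in [1, 4] for countable ones. Wu and Guo [19] allowed the discount factors to depend on the state and the action, and [18] gives bounds for changes of the initial distribution in finite models. On uncountable spaces, Dufour and Prieto-Rumeau [7] treated discretizations of Lipschitz models, and Saldi [17] treated quantizations of weakly continuous models on compact spaces. For unconstrained problems see Langen [15] and Kara and Yüksel [13]. These works give sufficient conditions on the data. We know of no earlier characterization like the one below. Its closest analogue is the Trotter–Kurtz theorem [14] for uncontrolled processes. That different transition laws can produce the same values is known in reinforcement learning as value equivalence [10].

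Section 2 contains two facts about convex sets of measures. The control problems and the results are presented in section 3, the main one being Theorem 3.5. Section 4 characterizes the convergence of the sets of occupation measures, and section 5 derives the results from that characterization. Section 6 discusses the hypotheses.

## 2 Minimization problems on sets of measures

Let $\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$. A statement holds *eventually* if it holds for $n=\infty$ and for all sufficiently large $n\in\mathbb N$.

For a Polish space $S$, let $C_b(S)$ be the space of bounded continuous functions, and let $\mathbb P(S)$ be the set of probability measures (p.m.'s) with the weak topology. Convergence of measures means weak convergence. We write $\langle\mu,g\rangle:=\int g\,d\mu$. The symbol $\|\cdot\|$ denotes the supremum norm of a function and the total variation norm of a signed measure.

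For $n\in\overline{\mathbb N}$, let $\mathcal O_n\subset\mathbb P(S)$ be nonempty and convex, let $J_n^0,\dots,J_n^q$ be bounded affine functions on $\mathcal O_n$, and let $k_n\in\mathbb R^q$. Consider

$$\mathbf P_n:\quad\text{Minimize }J_n^0(\mu)\quad\text{subject to: }\mu\in\mathcal O_n,\ \ J_n^i(\mu)\le k_n^i\ \ (i=1,\dots,q).$$

Its value is $v_n$, with $v_n=+\infty$ if nothing is feasible. A sequence $\mu_n\in\mathcal O_n$ is *asymptotically optimal* if

$$\limsup_n\,(J_n^0(\mu_n)-v_n)\le0\quad\text{and}\quad\limsup_n\,(J_n^i(\mu_n)-k_n^i)\le 0\quad(i=1,\dots,q).$$

We say that $\{\mathcal O_n\}$ has the *closure property* if every sequence $\mu_n\in\mathcal O_n$ is relatively compact and has all its accumulation points in $\mathcal O_\infty$.

**Assumption 2.1**

(a) $\{\mathcal O_n\}$ has the closure property.

(b) If $\mu_n\in\mathcal O_n$ and $\mu_n\to\mu$ along a subsequence, then $\liminf J_n^i(\mu_n)\ge J_\infty^i(\mu)$ along it, for $i=0,\dots,q$.

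(c) For $\mu\in\mathcal O_\infty$ and $\varepsilon>0$ there are $\mu_n\in\mathcal O_n$ with $\limsup_n J_n^i(\mu_n)\le J^i_\infty(\mu)+\varepsilon$ for $i=0,\dots,q$.

(d) $k_n\to k_\infty$, and there are $\bar\mu\in\mathcal O_\infty$ and $\eta>0$ with $J_\infty^i(\bar\mu)\le k_\infty^i-\eta$ for $i=1,\dots,q$.

The next result is a variant of [4, Theorem 2.3 and Lemma 5.1].

**Proposition 2.2** *Under Assumption 2.1, $v_n\to v_\infty$. Every asymptotically optimal sequence is relatively compact, and its accumulation points are optimal for $\mathbf P_\infty$.*

**Proof.** Let $\mu$ be feasible for $\mathbf P_\infty$ and let $0<\theta<1$. Apply (c) to $\mu_\theta:=(1-\theta)\mu+\theta\bar\mu$ with $\varepsilon=\theta\eta/2$. The resulting $\mu_n$ are feasible for large $n$, so $\limsup v_n\le J^0_\infty(\mu_\theta)+\theta\eta/2$. Letting $\theta\downarrow0$ and minimizing over $\mu$ gives $\limsup v_n\le v_\infty$. In particular, asymptotically optimal sequences exist.

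Take such a sequence. By (a), each of its subsequences has a further subsequence converging to some $\mu\in\mathcal O_\infty$. By (b), $\mu$ is feasible and $v_\infty\le J^0_\infty(\mu)\le\liminf v_n$ along that subsequence. Both assertions follow. ∎

We also need a standard consequence of the Hahn–Banach theorem.

**Lemma 2.3** *Let $\mathcal O\subset\mathbb P(S)$ be compact and convex, and let $H$ be a linear subspace of $C_b(S)$ that separates the points of $\mathcal O$. For every continuous affine $G:\mathcal O\to\mathbb R$ and $\varepsilon>0$ there are $h\in H$ and $r\in\mathbb R$ such that*

$$\sup_{\mu\in\mathcal O}|G(\mu)-\langle\mu,h\rangle-r|<\varepsilon .$$

**Proof.** Otherwise some finite signed measure $\Lambda$ on $\mathcal O$ annihilates the constants and all functions $\langle\cdot,h\rangle$, $h\in H$, but not $G$. After scaling, its positive and negative parts $\Lambda^\pm$ are p.m.'s. They have barycenters $\mu^\pm\in\mathcal O$, which satisfy $\int F\,d\Lambda^\pm=F(\mu^\pm)$ for all continuous affine $F$. Thus $\mu^+$ and $\mu^-$ agree on $H$, and so they are equal. This gives $\int G\,d\Lambda=0$, a contradiction. ∎

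## 3 Convergence of values for CCPs: the exact condition

We first describe the models and the hypotheses. We then state Theorem 3.5 and its special forms, and end with two examples.

**The control models.** For $n\in\overline{\mathbb N}$ consider

$$(X,A,\{A(x)\mid x\in X\},Q_n,\gamma_n,\alpha_n,c_n^0,\dots,c_n^q,k_n).\tag{3.1}$$

The following conditions are in force throughout.

- The state space $X$ and the action space $A$ are Polish.
- The sets $A(x)\subset A$ are nonempty and compact, and $x\mapsto A(x)$ is continuous in the Hausdorff metric.
- $Q_n$ is a Borel stochastic kernel on $X$ given $\mathbb K:=\{(x,a)\mid a\in A(x)\}$, and $\gamma_n\in\mathbb P(X)$ is the initial distribution.
- The discount factors satisfy $0<\alpha_n\le\bar\alpha<1$. We put $\beta:=1/(1-\bar\alpha)$.

The set $\mathbb K$ is closed, and its part above a compact subset of $X$ is compact. Hence a family of finite measures $\mu$ on $\mathbb K$ is tight whenever its marginals $\hat\mu$ on $X$ are tight. We call $X$ *discrete* if it is countable with the discrete topology.

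Let $\Pi$ be the set of randomized, history-dependent Borel policies, and $\Phi$ the set of stationary ones. Let $\Phi_c$ consist of the $\varphi\in\Phi$ for which $x\mapsto\varphi(\cdot|x)$ is weakly continuous. It is nonempty (Lemma 4.2), and it equals $\Phi$ when $X$ is discrete. We use the notation

$$g(x,\varphi):=\int g(x,a)\varphi(da|x),\qquad(\lambda\circ\varphi)(dx,da):=\lambda(dx)\varphi(da|x),$$

$$Q_nu(x,a):=\int u(y)Q_n(dy|x,a),\qquad \mu Q_n:=\int Q_n(\cdot|x,a)\,d\mu,\qquad Q_n^\varphi(\cdot|x):=Q_n(\cdot|x,\varphi).$$

If $\varphi\in\Phi_c$ and $g\in C_b(\mathbb K)$, then $g(\cdot,\varphi)\in C_b(X)$. Thus $\lambda\mapsto\lambda\circ\varphi$ is continuous for such $\varphi$.

**The constrained problems.** The occupation measure of $\pi\in\Pi$ in model $n$ is

$$\mu_n^\pi:=(1-\alpha_n)\sum_{t\ge0}\alpha_n^t\,P_n^\pi\big((x_t,a_t)\in\cdot\,\big),$$

and $\mathcal O_n:=\{\mu_n^\pi\mid\pi\in\Pi\}$. We use the following classical fact, which needs no continuity (see [11, §6.3] and [8, §3.2]). A p.m. $\mu$ on $\mathbb K$ belongs to $\mathcal O_n$ if and only if

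$$\hat\mu=(1-\alpha_n)\gamma_n+\alpha_n\,\mu Q_n.\tag{3.2}$$

In that case $\mu=\hat\mu\circ\varphi$ for some $\varphi\in\Phi$, and $\mu=\mu_n^\varphi$ for every such $\varphi$. In particular, $\mathcal O_n$ is convex and closed in total variation.

For a Borel function $g$ on $\mathbb K$ put

$$[g]_n:=\sup_{\mu\in\mathcal O_n}\langle\mu,|g|\rangle .$$

The costs are real Borel functions with $[c_n^i]_n<\infty$. The problem $\mathrm{CCP}_n$ is

$$\text{Minimize }\langle\mu,c_n^0\rangle\quad\text{subject to: }\mu\in\mathcal O_n,\ \ \langle\mu,c_n^i\rangle\le k_n^i\ \ (i=1,\dots,q).\tag{3.3}$$

It has the form $\mathbf P_n$, and its value is denoted by $v_n$. A policy is feasible or optimal when its occupation measure is.

**Advantage functions.** Fix a *reference policy* $\sigma\in\Phi_c$, and let $m_n:=\hat\mu_n^\sigma$. For a bounded Borel function $f$ on $X$ define

$$u_n^f:=\sum_{t\ge0}(\alpha_nQ_n^\sigma)^tf,\qquad D_nf(x,a):=f(x)+\alpha_nQ_nu_n^f(x,a)-u_n^f(x).\tag{3.4}$$

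Thus $D_nf(x,a)$ is the change in the discounted total of $f$ caused by using $a$ once and then following $\sigma$. Since $D_nf(x,a)=\alpha_n\big(Q_nu_n^f(x,a)-Q_nu_n^f(x,\sigma)\big)$, we have

$$D_nf(x,\sigma)=0,\qquad D_n1=0,\qquad\|D_nf\|\le2\beta\|f\|.\tag{3.5}$$

Moreover, $D_nf(x,a)=\int f(y)D_n(dy|x,a)$ for a bounded signed kernel $D_n$.

**Definition 3.1** Borel functions $g_n$ on $\mathbb K$ *converge in occupation* to $g_\infty$ if for every $\varepsilon>0$ there is $h\in C_b(\mathbb K)$ such that $[g_n-h]_n<\varepsilon$ eventually.

This is a version, for varying models, of approximation by continuous functions under an upper expectation [6].

**Assumption 3.2 (Dynamics)**

(a) $m_n\to m_\infty$.

(b) For every $f\in C_b(X)$, $D_nf$ converges in occupation to $D_\infty f$.

**Assumption 3.3 (Costs)** For each $i=0,\dots,q$ and $\varepsilon>0$ there is $h\in C_b(\mathbb K)$ such that, eventually,

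$$\sup_{\mu\in\mathcal O_n}|\langle\mu,c_n^i-h\rangle|<\varepsilon .$$

When $X$ is discrete, $h$ need only be bounded and lower semicontinuous (l.s.c.).

Assumption 3.3 holds, in particular, if each $c_n^i$ converges in occupation to $c_\infty^i$.

**Assumption 3.4 (Slater condition)** $k_n\to k_\infty$, and there are $\bar\mu\in\mathcal O_\infty$ and $\eta>0$ with $\langle\bar\mu,c_\infty^i\rangle\le k_\infty^i-\eta$ for $i=1,\dots,q$.

**Theorem 3.5**

(a) *Under Assumptions 3.2 and 3.3, $\mathcal O_\infty$ is compact, and $\mathrm{CCP}_\infty$ is solvable whenever it has a feasible solution.*

(b) *Suppose that Assumption 3.4 holds as well. Then $v_n\to v_\infty$. Every asymptotically optimal sequence is relatively compact, and its accumulation points are optimal for $\mathrm{CCP}_\infty$. If $\mathrm{CCP}_\infty$ has a unique optimal solution, the whole sequence converges to it. Moreover, for each $\varepsilon>0$ a single policy in $\Phi_c$ is eventually feasible and $\varepsilon$-optimal for $\mathrm{CCP}_n$.*

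(c) *Conversely, consider all problems with costs $c_n^i=c^i\in C_b(\mathbb K)$ that satisfy Assumption 3.4. Each of the following implies Assumption 3.2, for every choice of $\sigma\in\Phi_c$:*

- *(c1) in all these problems, every sequence of optimal solutions is relatively compact and its accumulation points are optimal for $\mathrm{CCP}_\infty$;*
- *(c2) $\mathcal O_\infty$ is compact, and $v_n\to v_\infty$ in all these problems.*

The set $\mathcal O_\infty$ is compact if $Q_\infty$ is weakly continuous, or setwise continuous in the action [8, Lemma 1 and Remark 6]. For such limits, which include those of [4], Assumption 3.2 is therefore equivalent to convergence of the values alone in all the problems of part (c).

In two cases the supremum over policies can be removed from Assumption 3.2.

**Corollary 3.6 (Countable state space)** *Let $X$ be discrete, and let $X_0$ be the set of states $x$ with $\hat\mu(x)>0$ for some $\mu\in\mathcal O_\infty$. Assumption 3.2 holds if and only if:*

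(i) *$m_n(y)\to m_\infty(y)$ for all $y\in X$; and*

(ii) *for all $x\in X_0$ and $y\in X$, the function $D_\infty(y|x,\cdot)$ is continuous, and $D_n(y|x,\cdot)\to D_\infty(y|x,\cdot)$ uniformly on $A(x)$.*

*Suppose that these conditions and Assumptions 3.3 and 3.4 hold, and let $\varphi_n\in\Phi$ be optimal for $\mathrm{CCP}_n$. Then every accumulation point of $\{\varphi_n\}$ in the compact space $\Phi=\prod_x\mathbb P(A(x))$ is optimal for $\mathrm{CCP}_\infty$.*

**Corollary 3.7 (Finite action set)** *Let $A(x)=A$ be finite, and let $\sigma$ choose the actions uniformly. Assumption 3.2 holds if and only if, for all $f\in C_b(X)$ and $a\in A$, the law of $(x,D_nf(x,a))$ under $m_n$ converges to the law of $(x,D_\infty f(x,a))$ under $m_\infty$.*

Convergence of such joint laws is the idea behind the $TL^p$ topology of [9].

The next result gives sufficient conditions on the data. It uses continuous convergence, as in [15], but only outside a set that the limiting process does not visit.

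**Proposition 3.8** *Let $\mathbb K_0\subset\mathbb K$ be a Borel set with $\mu(\mathbb K_0)=1$ for all $\mu\in\mathcal O_\infty$.*

(a) *Suppose that $\alpha_n\to\alpha_\infty$, that $\gamma_n\to\gamma_\infty$, and that $Q_n(\cdot|z_n)\to Q_\infty(\cdot|z)$ whenever $z_n\in\mathbb K$ and $z_n\to z\in\mathbb K_0$. Then Assumption 3.2 holds.*

(b) *Suppose that Assumption 3.2 holds, that $c_n^i(z_n)\to c_\infty^i(z)$ whenever $z_n\in\mathbb K$ and $z_n\to z\in\mathbb K_0$, and that*

$$\lim_{M\to\infty}\ \sup_{n\in\overline{\mathbb N}}\big[(|c_n^i|-M)^+\big]_n=0.\tag{3.6}$$

*Then $c_n^i$ converges in occupation to $c_\infty^i$.*

The quantities in Assumption 3.2 also measure the error. With suprema over Borel functions $f$ on $X$ and $g$ on $\mathbb K$, put

$$d_n:=\sup_{\|f\|\le1}\Big\{|\langle m_n-m_\infty,f\rangle|+[D_nf-D_\infty f]_\infty\Big\},$$

$$e_n:=\sup_{\|g\|\le1}\Big|\inf_{\mathcal O_n}\langle\mu,g\rangle-\inf_{\mathcal O_\infty}\langle\mu,g\rangle\Big|.$$

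**Proposition 3.9**

(a) *For every $n$ and every integer $T\ge1$,*

$$e_n\le2\beta d_n\qquad\text{and}\qquad d_n\le10\beta Te_n+4\beta\bar\alpha^T.$$

*Hence $d_n$ and $e_n$ have the same order, up to a logarithmic factor.*

(b) *Let $c_n^i=c^i$ with $\|c^i\|\le1$, let $k_n=k_\infty$, and let Assumption 3.4 hold. If $2\beta d_n\le\eta$, then*

$$|v_n-v_\infty|\le2\beta d_n(1+2/\eta).$$

(c) *If $X$ is discrete and Assumption 3.2 holds, then $d_n\to0$.*

**Remark 3.10 (Comparison with [4])** In the setting of [4], replace $A$ by the completion of the separable space $\bigcup_xA(x)$. By Scheffé's theorem, Assumption 3.1 of [4] gives the hypotheses of Proposition 3.8(a) with $\mathbb K_0=\mathbb K$. In the bounded case of [4], our Assumption 3.3 holds with $h=c^i_\infty$.

In the unbounded case of [4] one has $|c_n^i|\le g$ and $Q_n\le\nu_0$, where $\nu_0$ is finite and $\langle\nu_0,g\rangle<\infty$. The proof there uses the bound $\hat\mu\le\nu_0$, and so tacitly takes $\gamma_n\le\nu_0$. With that bound, (3.6) holds and Proposition 3.8(b) applies. Some such condition on $\gamma_n$ is needed. Indeed, on $X=\{0,1,\dots\}$ take $Q_n\equiv\delta_0$, $c_n^0(x)=x$, $\gamma_n=(1-\frac1n)\delta_0+\frac1n\delta_n$ and trivial constraints. Then $v_n=1-\alpha$ but $v_\infty=0$.

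With this understanding, Theorem 3.5 and Corollary 3.6 contain Theorem 3.9 and Corollary 3.10 of [4]. The solvability of each approximating problem follows by applying Theorem 3.5(a) to a constant sequence.

**Example 3.11 (Transition laws that do not converge)** Take a countable model $(Q,\gamma,\alpha)$ as in [4], with $Q(x|x,a)\ge\theta>0$ on $\mathbb K$. An instance is a queue whose length stays unchanged with probability at least $\theta$. For $0\le s\le\theta$,

$$Q^{(s)}(\cdot|x,a):=(1+\alpha s)Q(\cdot|x,a)-s\,\delta_x+s(1-\alpha)\gamma$$

is a stochastic kernel. It describes a system that moves faster and is occasionally restarted. For every p.m. $\mu$ on $\mathbb K$,

$$\hat\mu-(1-\alpha)\gamma-\alpha\mu Q^{(s)}=(1+\alpha s)\big(\hat\mu-(1-\alpha)\gamma-\alpha\mu Q\big).$$

By (3.2), all these kernels have the same occupation measures. Let $Q_\infty=Q$, and let $Q_n$ alternate between $Q$ and $Q^{(\theta)}$. Assumption 3.2 holds by Theorem 3.5(c). If $X$ has more than one point, then $Q^{(\theta)}\ne Q$, so $Q_n$ does not converge.

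**Example 3.12 (Aggregation without continuity)** Let $A$ and $\sigma$ be as in Corollary 3.7. Let the limiting model have any Borel kernel $Q$ and any bounded Borel costs, and put $m:=m_\infty$. Take successively finer finite partitions $\mathcal P_n$ that generate the Borel sets of $X$. Define $Q_n$ and $c_n^i$ by averaging $Q(\cdot|x,a)$ and $c_\infty^i(x,a)$ over each cell with respect to $m$. On a null cell, use their values at one fixed point of the cell. Keep $\gamma$ and $\alpha$ fixed. Since the data depend only on the cell, $v_n$ is the value of a finite linear program.

We have $(m\circ\sigma)Q_n=(m\circ\sigma)Q$, so $m_n=m$ by (3.2). Also $\alpha\,mQ^\sigma\le m$, so $w\mapsto Qw(\cdot,a)$ is a bounded operator on $L^1(m)$. If bounded functions $w_n$ converge in $L^1(m)$ to a bounded $w$, martingale convergence therefore gives

$$Q_nw_n(\cdot,a)=E_m[Qw_n(\cdot,a)\mid\mathcal P_n]\to Qw(\cdot,a)\quad\text{in }L^1(m).$$

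Applying this term by term in (3.4) yields $D_nf(\cdot,a)\to D_\infty f(\cdot,a)$ in $L^1(m)$. By Corollary 3.7, Assumption 3.2 holds. The costs converge in $L^1(m\circ\sigma)$, where continuous functions are dense, so (5.4) below gives Assumption 3.3. Under Assumption 3.4 we conclude that $v_n\to v_\infty$.

## 4 Technical preliminaries

The "only if" part of the first lemma is the familiar performance difference identity (see, e.g., [12]).

**Lemma 4.1** *A p.m. $\mu$ on $\mathbb K$ belongs to $\mathcal O_n$ if and only if*

$$\langle\hat\mu,f\rangle=\langle m_n,f\rangle+\langle\mu,D_nf\rangle\quad\text{for all bounded Borel }f.\tag{4.1}$$

**Proof.** Since $\langle m_n,f\rangle=(1-\alpha_n)\langle\gamma_n,u_n^f\rangle$, (3.4) gives

$$\langle\hat\mu,f\rangle-\langle m_n,f\rangle-\langle\mu,D_nf\rangle=\big\langle\hat\mu-(1-\alpha_n)\gamma_n-\alpha_n\mu Q_n,\ u_n^f\big\rangle.\tag{4.2}$$

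Every bounded Borel $u$ equals $u_n^f$ for $f=u-\alpha_nQ_n^\sigma u$. Hence (4.1) is equivalent to (3.2). ∎

**Lemma 4.2** *The set $\Phi_c$ is nonempty, and $\{\mu_\infty^\psi\mid\psi\in\Phi_c\}$ is dense in $\mathcal O_\infty$ in total variation.*

**Proof.** We use Michael's theorem [16] in the following form. Consider a lower semicontinuous multifunction from a metric space to the nonempty closed convex subsets of a Banach space. Then every continuous selection on a closed, possibly empty, subset extends to a continuous selection on the whole space.

The dual bounded Lipschitz norm embeds $\mathbb P(A)$ affinely and homeomorphically in a Banach space. The sets $\mathbb P(A(x))$ are compact and convex. Moving the atoms of finitely supported measures shows that they depend continuously on $x$ in the Hausdorff metric. So Michael's theorem applies, and $\Phi_c\neq\emptyset$.

Drop the index $\infty$, and let $\varphi\in\Phi$ and $\varepsilon>0$. By Lusin's theorem there is a closed set $F$ with $\hat\mu^\varphi(X\setminus F)<\varepsilon$ such that the restriction of $\varphi$ to $F$ is continuous. Extend this restriction to some $\psi\in\Phi_c$. By (3.2),

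$$\hat\mu^\varphi-\hat\mu^\psi=\alpha(\hat\mu^\varphi-\hat\mu^\psi)Q^\psi+\alpha\hat\mu^\varphi(Q^\varphi-Q^\psi).$$

The last term has norm at most $2\varepsilon$. Hence $\|\hat\mu^\varphi-\hat\mu^\psi\|\le2\beta\varepsilon$, and $\|\mu^\varphi-\mu^\psi\|\le2(\beta+1)\varepsilon$. ∎

Call a bounded Borel function $g$ on $\mathbb K$ *centered* if $g(x,\sigma)=0$ for all $x$. For a centered function, a controller can collect the positive or the negative part separately at any chosen time. This is the key to the necessity proof.

**Lemma 4.3** *Let $g$ be centered, and suppose that $|\langle\mu,g\rangle|\le s$ for all $\mu\in\mathcal O_n$. Then, for $M>0$ and every integer $T\ge1$,*

$$\big[\min(|g|,M)\big]_n\le2Ts+M\bar\alpha^T.$$

**Proof.** Fix $\pi\in\Pi$ and $t\ge0$, and define a policy $\pi^+$ as follows. Before time $t$ it follows $\pi$. At time $t$ it draws an action $a$ as $\pi$ would, and uses it if $g(x_t,a)>0$. Otherwise it uses a fresh draw from $\sigma(\cdot|x_t)$. After time $t$ it follows $\sigma$. Define $\pi^-$ in the same way with the test $g(x_t,a)<0$.

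Actions drawn from $\sigma$ contribute zero to the expectation of $g$. Therefore

$$\langle\mu_n^{\pi^\pm},g\rangle=B\pm(1-\alpha_n)\alpha_n^tE_n^\pi g^\pm(x_t,a_t),$$

where $B$ is the common contribution of the times before $t$. Subtracting gives

$$(1-\alpha_n)\alpha_n^tE_n^\pi|g(x_t,a_t)|\le2s.$$

Sum this over $t<T$, and bound $\min(|g|,M)$ by $M$ for $t\ge T$. ∎

We shall also use the extended continuous mapping theorem [5, Theorem 5.5] in the following form. Let $\nu_n\to\nu$ be finite measures on $\mathbb K$, and let $g_n,g$ be uniformly bounded Borel functions. Suppose that, for $\nu$-almost every $z$, $g_n(z_n)\to g(z)$ whenever $z_n\to z$. Then

$$\langle\nu_n,g_n\rangle\to\langle\nu,g\rangle.\tag{4.3}$$

**Theorem 4.4** *The following statements are equivalent.*

(i) *Assumption 3.2 holds.*

(ii) *$m_n\to m_\infty$, and every $f\in C_b(X)$ has the following property. Suppose that, along a subsequence, $0\le\nu_n\le\mu_n\in\mathcal O_n$ and $\nu_n\to\nu$, where $\nu\ll\mu'$ for some $\mu'\in\mathcal O_\infty$. Then $\langle\nu_n,D_nf\rangle\to\langle\nu,D_\infty f\rangle$ along that subsequence.*

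(iii) *$\{\mathcal O_n\}$ has the closure property.*

(iv) *$\mathcal O_\infty$ is compact, and $\inf_{\mathcal O_n}\langle\mu,g\rangle\to\inf_{\mathcal O_\infty}\langle\mu,g\rangle$ for all $g\in C_b(\mathbb K)$.*

*If $X$ is discrete, it suffices to check the property in (ii) for indicators of points. Each of the four statements implies*

$$\mu_n^\psi\to\mu_\infty^\psi\quad\text{for all }\psi\in\Phi_c.\tag{4.4}$$

**Proof.** (i) ⇒ (ii). Choose $h_j\in C_b(\mathbb K)$ with $[D_nf-h_j]_n<1/j$ eventually. By (3.5) and truncation, we may assume $\|h_j\|\le2\beta\|f\|$. Then $h_j\to D_\infty f$ in $L^1(\mu')$. Since these functions are uniformly bounded and $\nu\ll\mu'$, they also converge in $L^1(\nu)$. As $\nu_n\le\mu_n$,

$$\limsup_n|\langle\nu_n,D_nf\rangle-\langle\nu,D_\infty f\rangle|\le1/j+\langle\nu,|h_j-D_\infty f|\rangle .$$

Now let $j\to\infty$.

(ii) ⇒ (iii). Let $\mu_n=\mu_n^{\pi_n}$, and start from an arbitrary subsequence. Put

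$$\nu_n^t:=(1-\alpha_n)\alpha_n^tP_n^{\pi_n}\big((x_t,a_t)\in\cdot\,\big),$$

so that $\mu_n=\sum_t\nu_n^t$. Let $\mu_n^t\in\mathcal O_n$ be the occupation measure of the policy that follows $\pi_n$ before time $t$ and $\sigma$ from time $t$ on. Then

$$\mu_n^t=\sum_{s<t}\nu_n^s+\rho_n^t\circ\sigma,\qquad\hat\nu_n^t\le\rho_n^t\le\hat\mu_n^t,\tag{4.5}$$

where $\rho_n^t$ is a measure on $X$ of mass $\alpha_n^t$. Since $D_nf$ is centered, Lemma 4.1 gives

$$\langle\hat\mu_n^t,f\rangle=\langle m_n,f\rangle+\sum_{s<t}\langle\nu_n^s,D_nf\rangle.\tag{4.6}$$

We show by induction on $t$ that, along successive subsequences,

$$\mu_n^t\to\mu^t\in\mathcal O_\infty,\qquad\nu_n^t\to\nu^t,\qquad\nu^t\ll\text{some member of }\mathcal O_\infty.\tag{4.7}$$

Assume (4.7) at all times $s<t$. For $t=0$ this is no assumption.

*Step 1: tightness.* Define the finite signed measure

$$\lambda:=m_\infty+\sum_{s<t}\int D_\infty(\cdot|z)\,\nu^s(dz).$$

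It has total mass one by (3.5). By (ii) and (4.6), $\langle\hat\mu_n^t,f\rangle\to\langle\lambda,f\rangle$ for all $f\in C_b(X)$. Hence $\lambda$ is a p.m. and $\hat\mu_n^t\to\lambda$. If $X$ is discrete, indicators of points give the same conclusion, by Scheffé's theorem.

By Prokhorov's theorem and (4.5), the sequences $\mu_n^t$, $\nu_n^t$ and $\rho_n^t$ are tight. Pass to a subsequence along which they converge, to $\mu^t$, $\nu^t$ and $\rho^t$ respectively.

*Step 2: identification of $\mu^t$.* Since $\sigma\in\Phi_c$, (4.5) yields

$$\mu^t=\sum_{s<t}\nu^s+\rho^t\circ\sigma,\qquad\hat\nu^t\le\hat\mu^t=\lambda .$$

As $D_\infty f$ is centered, $\langle\mu^t,D_\infty f\rangle=\sum_{s<t}\langle\nu^s,D_\infty f\rangle$ for every bounded Borel $f$. By the definition of $\lambda$, the measure $\mu^t$ satisfies (4.1) with $n=\infty$. Thus $\mu^t\in\mathcal O_\infty$.

*Step 3: absolute continuity.* Write $\mu^t=\mu_\infty^\varphi$ and $\nu^t=\hat\nu^t\circ\psi$ with $\varphi,\psi\in\Phi$, and let $\chi:=(\varphi+\psi)/2$. For all $j\ge0$,

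$$\gamma_\infty(Q_\infty^\chi)^j\ge2^{-j}\gamma_\infty(Q_\infty^\varphi)^j.$$

Hence $\hat\nu^t\le\hat\mu_\infty^\varphi\ll\hat\mu_\infty^\chi$. Since $\psi\le2\chi$, we get $\nu^t\ll\mu_\infty^\chi$. This completes the induction.

Along a diagonal subsequence, (4.7) holds for all $t$. The measure $\sum_{s\ge t}\nu_n^s$ has mass at most $\bar\alpha^t$. It follows that $\mu_n\to\mu:=\sum_s\nu^s$ and $\|\mu-\mu^t\|\le2\bar\alpha^t$. As $\mathcal O_\infty$ is closed in total variation, $\mu\in\mathcal O_\infty$.

(iii) ⇒ (4.4) and (iv). Let $\psi\in\Phi_c$. An accumulation point of $\mu_n^\psi=\hat\mu_n^\psi\circ\psi$ lies in $\mathcal O_\infty$ and has the form $\lambda\circ\psi$. It therefore equals $\mu_\infty^\psi$, which proves (4.4).

Fix a metric for $\mathbb P(\mathbb K)$. By (4.4) and Lemma 4.2, $\operatorname{dist}(\mu,\mathcal O_n)\to0$ for every $\mu\in\mathcal O_\infty$. Together with (iii), this gives the convergence of the infima in (iv). Given $\mu^{(j)}\in\mathcal O_\infty$, choose increasing indices $n_j$ and $\mu_{n_j}\in\mathcal O_{n_j}$ within $1/j$ of $\mu^{(j)}$. By (iii), a subsequence of $\mu^{(j)}$ converges in $\mathcal O_\infty$. So $\mathcal O_\infty$ is compact.

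(iv) ⇒ (i). Let $H$ be the space of centered functions in $C_b(\mathbb K)$. We claim that $H$ separates the points of $\mathcal O_\infty$. It contains $g-g(\cdot,\sigma)$ for every $g\in C_b(\mathbb K)$. So if $\mu,\nu\in\mathcal O_\infty$ agree on $H$, then $\mu-\nu=(\hat\mu-\hat\nu)\circ\sigma$. It follows that $\langle\mu-\nu,D_\infty f\rangle=0$ for all bounded Borel $f$. By (4.1), $\hat\mu=\hat\nu$, and hence $\mu=\nu$.

Fix $f\in C_b(X)$ and $\varepsilon>0$. Lemma 2.3 provides $h\in H$ and $r\in\mathbb R$ such that

$$\sup_{\mu\in\mathcal O_n}|\langle\mu,f-h\rangle-r|<\varepsilon\tag{4.8}$$

for $n=\infty$. By (iv), applied to $\pm(f-h)$, (4.8) holds eventually.

Taking $\mu=\mu_n^\sigma$ in (4.8) gives $|\langle m_n,f\rangle-r|<\varepsilon$ eventually. Since $f$ and $\varepsilon$ are arbitrary, $m_n\to m_\infty$. From (4.1) and (4.8) we also obtain, eventually,

$$|\langle\mu,D_nf-h\rangle|=|\langle\mu,f-h\rangle-\langle m_n,f\rangle|<2\varepsilon\quad\text{for all }\mu\in\mathcal O_n.$$

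We have no control of $\|h\|$, so we truncate. Let $M:=2\beta\|f\|$ and $\bar h:=\max(-M,\min(h,M))\in C_b(\mathbb K)$. By (3.5),

$$|D_nf-\bar h|\le\min(|D_nf-h|,2M).$$

The function $D_nf-h$ is centered, so Lemma 4.3 gives, eventually,

$$[D_nf-\bar h]_n\le4T\varepsilon+2M\bar\alpha^T .$$

The right-hand side can be made arbitrarily small by choosing first $T$ and then $\varepsilon$. This proves Assumption 3.2(b). ∎

## 5 Proofs of the main results

**Proof of Theorem 3.5.** (a) The set $\mathcal O_\infty$ is compact by Theorem 4.4. By Assumption 3.3, each map $\mu\mapsto\langle\mu,c_\infty^i\rangle$ is a uniform limit of l.s.c. functions on $\mathcal O_\infty$, and so it is l.s.c. Hence the feasible set is compact, and the minimum is attained if that set is nonempty.

(b) We verify Assumption 2.1. Its part (a) follows from Theorem 4.4, and its part (d) is Assumption 3.4. Fix $\varepsilon>0$, and take $h^0,\dots,h^q$ from Assumption 3.3. If $\mu_n\in\mathcal O_n$ and $\mu_n\to\mu$ along a subsequence, then $\mu\in\mathcal O_\infty$ and

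$$\liminf\langle\mu_n,c_n^i\rangle\ge\langle\mu,h^i\rangle-\varepsilon\ge\langle\mu,c^i_\infty\rangle-2\varepsilon .$$

This gives Assumption 2.1(b).

Now let $\mu\in\mathcal O_\infty$. By Lemma 4.2 there is $\psi\in\Phi_c$ with $|\langle\mu_\infty^\psi-\mu,h^i\rangle|<\varepsilon$ for all $i$. The functions $h^i(\cdot,\psi)$ belong to $C_b(X)$, also when $X$ is discrete and $h^i$ is only l.s.c. By (4.4), $\langle\mu_n^\psi,h^i\rangle\to\langle\mu_\infty^\psi,h^i\rangle$. Hence, eventually,

$$|\langle\mu_n^\psi,c_n^i\rangle-\langle\mu,c_\infty^i\rangle|<4\varepsilon\quad(i=0,\dots,q).\tag{5.1}$$

This gives Assumption 2.1(c). Proposition 2.2 now yields the assertions on values and accumulation points. A relatively compact sequence with only one accumulation point converges, which settles the case of uniqueness.

For the last assertion, apply (5.1) to $\mu=(1-\theta)\mu^*+\theta\bar\mu$, where $\mu^*$ is optimal, with $4\varepsilon<\theta\eta/2$. The policy $\psi$ is eventually feasible. Since $v_n\to v_\infty$, its excess cost is eventually at most $\theta(|\langle\bar\mu-\mu^*,c_\infty^0\rangle|+\eta)$. This tends to zero with $\theta$.

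(c) Take $c^i=0$ and $k_n^i=1$ for $i\ge1$. If also $c^0=0$, every occupation measure is optimal, so (c1) gives Theorem 4.4(iii). With $c^0\in C_b(\mathbb K)$ arbitrary, (c2) gives Theorem 4.4(iv). Neither statement involves $\sigma$, so Assumption 3.2 holds for every $\sigma\in\Phi_c$. ∎

**Proof of Corollary 3.6.** Assume (i) and (ii). Then $m_n\to m_\infty$ by Scheffé's theorem. A measure $\nu$ as in Theorem 4.4(ii) is carried by the pairs $z=(x,a)$ with $x\in X_0$. At such a pair, (ii) gives $D_n(y|z_n)\to D_\infty(y|z)$ whenever $z_n\to z$. By (4.3), the property in Theorem 4.4(ii) holds for indicators of points. Assumption 3.2 follows.

Conversely, suppose that Assumption 3.2 holds. Condition (i) is immediate. Let $x\in X_0$. By (4.4), there are $\varphi\in\Phi$ and $p>0$ with $\hat\mu_n^\varphi(x)\ge p$ eventually. If $\tau\ge0$ is the first time at which the state is $x$, then $\hat\mu_n^\varphi(x)\le E_n^\varphi\alpha_n^\tau$.

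Modify $\varphi$ so that it chooses a given $a\in A(x)$ at $x$. The law of $\tau$ is unchanged, so the new occupation measure gives $(x,a)$ mass at least $(1-\alpha_n)E_n^\varphi\alpha_n^\tau\ge p/\beta$. Thus, eventually, every Borel $g$ satisfies

$$\sup_{a\in A(x)}|g(x,a)|\le(\beta/p)\,[g]_n .$$

Apply this to $g=D_n(y|\cdot)-h$, with $h$ from Definition 3.1. It shows that $D_\infty(y|x,\cdot)$ is a uniform limit of continuous functions, and that $D_n(y|x,\cdot)$ converges to it uniformly. This is (ii).

Finally, let $\varphi_n\to\varphi$ in $\Phi$ along a subsequence. Every accumulation point of $\hat\mu_n^{\varphi_n}\circ\varphi_n$ along it lies in $\mathcal O_\infty$. It also has the form $\lambda\circ\varphi$, as one sees by testing one state at a time. Therefore, along that subsequence,

$$\mu_n^{\varphi_n}\to\mu_\infty^\varphi.\tag{5.2}$$

If the $\varphi_n$ are optimal, Theorem 3.5(b) shows that $\varphi$ is optimal. ∎

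**Proof of Corollary 3.7.** Every policy chooses each action with probability at most $|A|$ times that of $\sigma$. Hence

$$P_n^\pi\big((x_t,a_t)\in\cdot\,\big)\le|A|^{t+1}P_n^\sigma\big((x_t,a_t)\in\cdot\,\big).\tag{5.3}$$

For bounded Borel $g$ and every integer $T\ge1$, it follows that

$$\langle m_n\circ\sigma,|g|\rangle\le[g]_n\le|A|^T\langle m_n\circ\sigma,|g|\rangle+\bar\alpha^T\|g\|.\tag{5.4}$$

Suppose that the joint laws converge. Then $m_n\to m_\infty$. Given $f\in C_b(X)$ and $\varepsilon>0$, choose $h\in C_b(\mathbb K)$ with $\|h\|\le2\beta\|f\|$ such that $\langle m_n\circ\sigma,|D_nf-h|\rangle<\varepsilon$ for $n=\infty$. Convergence of the joint laws makes this inequality hold eventually. By (5.4), eventually,

$$[D_nf-h]_n\le|A|^T\varepsilon+4\beta\|f\|\bar\alpha^T.$$

Choosing first $T$ and then $\varepsilon$ gives Assumption 3.2(b).

Conversely, suppose that Assumption 3.2 holds. Let $F$ be bounded and 1-Lipschitz on $X\times\mathbb R$, and take $h$ from Definition 3.1. By (5.4), eventually,

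$$\Big|\int F(x,D_nf(x,a))\,m_n(dx)-\int F(x,h(x,a))\,m_n(dx)\Big|\le|A|\varepsilon .$$

The second integral converges to its value at $n=\infty$. Since $\varepsilon$ is arbitrary, so does the first. ∎

**Proof of Proposition 3.8.** (a) We verify Theorem 4.4(iii). Let $p_n^t$ be the law of $(x_t,a_t)$ in model $n$ under a policy $\pi_n$. Starting from any subsequence, we construct a Markov policy $\pi=(\psi_0,\psi_1,\dots)$ inductively.

Suppose that $\hat p_n^t$ converges to the law $\lambda^t$ of $x_t$ in the limiting model under $\psi_0,\dots,\psi_{t-1}$. This holds for $t=0$. By tightness, along a further subsequence $p_n^t\to p^t=\lambda^t\circ\psi_t$ for some $\psi_t\in\Phi$. The measure $p^t$ is the law of $(x_t,a_t)$ under a policy in the limiting model, so $p^t(\mathbb K_0)=1$. Applying (4.3) to $Q_nu$, with $u\in C_b(X)$, gives

$$\hat p_n^{t+1}=p_n^tQ_n\to p^tQ_\infty=\lambda^{t+1}.$$

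Along a diagonal subsequence, $p_n^t\to p^t$ for all $t$. Since $\alpha_n\to\alpha_\infty$, we get $\mu_n^{\pi_n}\to\mu_\infty^\pi$.

(b) Drop the index $i$. By (3.6) and truncation, we may assume that the $c_n$ are uniformly bounded. Let $d$ be a metric on $\mathbb K$, and put

$$h_j^-(z):=\inf\{c_n(z')+j\,d(z,z')\},\qquad h_j^+(z):=\sup\{c_n(z')-j\,d(z,z')\},$$

where $z'$ ranges over $\mathbb K$ and $j\le n<\infty$. These functions are bounded and Lipschitz, and $h_j^-\le c_n\le h_j^+$ for $j\le n<\infty$. On $\mathbb K_0$, the hypothesis gives $h_j^-\uparrow c_\infty$ and $h_j^+\downarrow c_\infty$.

Hence $\langle\mu,h_j^+-h_j^-\rangle\downarrow0$ for every $\mu$ in the compact set $\mathcal O_\infty$. Given $\varepsilon>0$, Dini's theorem provides $j$ with $[h_j^+-h_j^-]_\infty<\varepsilon$. By Theorem 4.4(iv), $[h_j^+-h_j^-]_n<\varepsilon$ eventually. Thus $[c_n-h_j^-]_n<\varepsilon$ eventually. ∎

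**Proof of Proposition 3.9.** (a) Let $\varphi\in\Phi$, $\mu:=\mu_\infty^\varphi$ and $\zeta:=\hat\mu-(1-\alpha_n)\gamma_n-\alpha_n\mu Q_n$. By (4.1) and (4.2),

$$\langle\zeta,u_n^f\rangle=\langle m_\infty-m_n,f\rangle+\langle\mu,D_\infty f-D_nf\rangle .$$

Every Borel $u$ with $\|u\|\le1$ equals $u_n^f$ for some $f$ with $\|f\|\le2$. So $\|\zeta\|\le2d_n$. Since $\hat\mu-\hat\mu_n^\varphi=\zeta+\alpha_n(\hat\mu-\hat\mu_n^\varphi)Q_n^\varphi$, we obtain

$$\|\mu_\infty^\varphi-\mu_n^\varphi\|\le2\beta d_n\quad\text{for all }\varphi\in\Phi.\tag{5.5}$$

In particular, $e_n\le2\beta d_n$.

For the reverse bound, let $\|f\|\le1$. The function $g:=f-D_nf=u_n^f-\alpha_nQ_nu_n^f$ has norm at most $2\beta$. By (4.1), its integral equals $\langle m_n,f\rangle$ throughout $\mathcal O_n$. Applying the definition of $e_n$ to $\pm g/(2\beta)$, and using (4.1) in the limiting model, gives

$$|\langle m_\infty-m_n,f\rangle+\langle\mu,D_\infty f-D_nf\rangle|\le2\beta e_n\quad\text{for all }\mu\in\mathcal O_\infty .$$

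The choice $\mu=\mu^\sigma_\infty$ shows that $|\langle m_\infty-m_n,f\rangle|\le2\beta e_n$. Thus Lemma 4.3 applies in the limiting model to $D_\infty f-D_nf$, with $s=4\beta e_n$ and $M=4\beta$. It yields $d_n\le(2+8T)\beta e_n+4\beta\bar\alpha^T$, which implies the stated bound.

(b) Put $\Delta:=2\beta d_n$. Mix a feasible solution of $\mathrm{CCP}_\infty$ with $\bar\mu$, giving $\bar\mu$ the weight $\Delta/\eta$. By (5.5), the stationary policy of the mixture is feasible for $\mathrm{CCP}_n$. Hence $v_n\le v_\infty+2\Delta/\eta+\Delta$.

Conversely, if $\varphi\in\Phi$ is feasible for $\mathrm{CCP}_n$, then $\mu_\infty^\varphi$ violates the constraints by at most $\Delta$. Mixing in $\bar\mu$ with weight $\Delta/(\eta+\Delta)$ restores feasibility. Hence $v_\infty\le v_n+\Delta+2\Delta/\eta$.

(c) Let $\varphi_n\to\varphi$ in $\Phi$ along a subsequence. Then (5.2) holds. As $\mathcal O_\infty$ is compact, the same argument gives $\mu_\infty^{\varphi_n}\to\mu_\infty^\varphi$. By Scheffé's theorem,

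$$\|\mu_n^{\varphi_n}-\mu_\infty^{\varphi_n}\|=\|\hat\mu_n^{\varphi_n}-\hat\mu_\infty^{\varphi_n}\|\to0.$$

Since $\Phi$ is compact and metrizable, $e_n\le\sup_\varphi\|\mu_n^\varphi-\mu_\infty^\varphi\|\to0$. Part (a) now gives $d_n\to0$. ∎

## 6 Further remarks

We end with comments on the scope of Theorem 3.5, and with an example in which its condition fails.

**Remark 6.1**

(a) The necessity in Theorem 3.5(c) concerns the whole class of bounded continuous costs. For one particular cost, a constant for instance, the values may converge without Assumption 3.2.

(b) Assumption 3.3 is necessary in a similar sense. Suppose that $\mathcal O_\infty$ is compact and that $\mu\mapsto\langle\mu,c_\infty\rangle$ is continuous on it. Suppose also that, for every $g\in C_b(\mathbb K)$, the unconstrained values for the costs $\pm c_n+g$ converge to those for $\pm c_\infty+g$. Lemma 2.3 with $H=C_b(\mathbb K)$ gives $h$ with $\sup_{\mathcal O_\infty}|\langle\mu,c_\infty-h\rangle|<\varepsilon$. Convergence of the values for $\pm(c_n-h)$ gives the same bound in model $n$ for large $n$.

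(c) The Slater condition cannot simply be deleted. If it fails, the levels $k_n^i=k_\infty^i-1/n$ are infeasible even when the other data are unchanged.

(d) Discount factors $\alpha_n(x,a)\le\bar\alpha$ that depend on the state and the action, as in [19], are covered by the usual reduction. Add an isolated, cost-free absorbing state $\partial$. Then use the constant discount factor $\bar\alpha$ and the kernel $(\alpha_n/\bar\alpha)Q_n+(1-\alpha_n/\bar\alpha)\delta_\partial$.

**Example 6.2 (Deterministic substitutes for noise)** Let $A=\{0,1\}$, let $\sigma$ be uniform, and fix $\alpha$. A signal $z\in[0,1]$ starts with the uniform law. In model $n$ it moves to the fractional part $\{nz\}$. In the limiting model it is redrawn uniformly at each step.

If the signal is the whole state, then $m_n=m_\infty$ and $D_n=D_\infty=0$. Assumption 3.2 holds, although the Dirac measures $Q_n(\cdot|z,a)$ converge to $Q_\infty(\cdot|z,a)$ at no point.

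Now let the state be $(z,b)$, where $b$ is the previous action and is initially uniform and independent of $z$. Again $m_n=m_\infty$. For $f(z,b):=|z-b|$, however,

$$D_nf((z,b),a)=\alpha\big(|\{nz\}-a|-\tfrac12\big),\qquad D_\infty f=0.$$

Under $m_n$ the first function is uniformly distributed on $[-\alpha/2,\alpha/2]$, so the test in Corollary 3.7 fails. The values indeed fail to converge. For the unconstrained problem with cost $f$, one has $v_n=\frac12-\frac\alpha4$ and $v_\infty=\frac12$, because the controller in model $n$ can predict the next signal.

## References

[1] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, Boca Raton, 1999.

[2] E. Altman and V. A. Gaitsgory, Stability and singular perturbations in constrained Markov decision problems, *IEEE Trans. Automat. Control* 38 (1993), 971–975.

[3] E. Altman and A. Shwartz, Sensitivity of constrained Markov decision processes, *Ann. Oper. Res.* 32 (1991), 1–22.

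[4] J. Alvarez-Mena and O. Hernández-Lerma, Convergence of the optimal values of constrained Markov control processes, *Math. Methods Oper. Res.* 55 (2002), 461–484. Statements and numbering refer to the version dated September 25, 2001.

[5] P. Billingsley, *Convergence of Probability Measures*, Wiley, New York, 1968.

[6] L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, *Potential Anal.* 34 (2011), 139–161.

[7] F. Dufour and T. Prieto-Rumeau, Finite linear programming approximations of constrained discounted Markov decision processes, *SIAM J. Control Optim.* 51 (2013), 1298–1324.

[8] E. A. Feinberg, A. Jaśkiewicz and A. S. Nowak, Constrained discounted Markov decision processes with Borel state spaces, *Automatica* 111 (2020), 108582. Numbering refers to arXiv:1806.00190.

[9] N. García Trillos and D. Slepčev, Continuum limit of total variation on point clouds, *Arch. Ration. Mech. Anal.* 220 (2016), 193–241.

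[10] C. Grimm, A. Barreto, S. Singh and D. Silver, The value equivalence principle for model-based reinforcement learning, *Adv. Neural Inf. Process. Syst.* 33 (2020).

[11] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

[12] S. Kakade and J. Langford, Approximately optimal approximate reinforcement learning, *Proc. 19th Int. Conf. Machine Learning* (2002), 267–274.

[13] A. D. Kara and S. Yüksel, Robustness to incorrect system models in stochastic control, *SIAM J. Control Optim.* 58 (2020), 1144–1182.

[14] T. G. Kurtz, Extensions of Trotter's operator semigroup approximation theorems, *J. Funct. Anal.* 3 (1969), 354–375.

[15] H.-J. Langen, Convergence of dynamic programming models, *Math. Oper. Res.* 6 (1981), 493–512.

[16] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956), 361–382.

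[17] N. Saldi, Finite-state approximations to discounted and average cost constrained Markov decision processes, *IEEE Trans. Automat. Control* 64 (2019), 2681–2696.

[18] A. Tercan and N. Ozay, Initial distribution sensitivity of constrained Markov decision processes, arXiv:2510.00348, 2025.

[19] X. Wu and X. Guo, Convergence of Markov decision processes with constraints and state-action dependent discount factors, *Sci. China Math.* 63 (2020), 167–182.
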